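\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\Mod}{\mathrm{Mod}}

\begin{document}

\title{\Large A dichotomy for learning fuzzy attribute implications\\
parameterized by isotone Galois connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how many queries are needed to identify a set of fuzzy attribute
implications whose semantics is parameterized by a monoid of isotone Galois
connections. The degrees form a finite lattice. The monoid is given by generators
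which act on each of $n$ blocks of attributes by operators from a fixed finite
monoid $T$. We classify all $T$. If $T$ satisfies a decidable condition on its
cycles, every theory is exactly learnable with polynomially many membership and
equivalence queries of polynomial size, even if it has no short unparameterized
equivalent. Otherwise, some parameterizations force $2^{\Omega(n)}$ queries or
conjectures of that size, and PAC learning with arbitrary hypotheses is at least as
hard as PAC learning DNF formulas, both with membership queries. If $T$ is
commutative or acts on a chain, the condition says that no change made by $T$ can be
undone. Whenever no change can be undone, the learner runs in polynomial time
provided that it may also ask whether an implication holds.
\end{abstract}

\section{Introduction}

If-then rules between graded attributes are obtained either from a data table or by
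questioning an expert. In both cases one wants a small set of rules which entails
all the valid ones. Vychodil~\cite{Vy14} proposed a general semantics of such rules
which extends the earlier semantics based on hedges~\cite{BV}. A
\emph{parameterization} is a monoid of isotone Galois connections
$\langle f,g\rangle$, and a rule $A\I B$ stands for all its images $f(A)\I f(B)$.
An analyst may stress some attributes, weaken others, permute them, and take the
monoid generated by all these choices \cite[Example~1]{Vy14}. One rule can then
replace exponentially many ordinary ones.

The point of this freedom is to describe dependencies concisely. It is therefore
natural to ask when a concise description can also be \emph{found} with an effort
comparable to its size. The methods based on pseudo-intents~\cite{GD,Vy14} do not
answer this question. They enumerate closed sets, as does the recent algorithm for
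globalization in~\cite{Kon}, and the set of rules produced in~\cite{Vy14} may be
redundant. The procedure in~\cite{Vy15} needs a complete set of rules as its input.
Attribute exploration~\cite{GO}, which has a fuzzy version~\cite{Glo}, may ask
exponentially many questions in the size of its result~\cite{BHO}. Even for crisp
tables, the canonical base cannot be computed in output-polynomial time unless
$\mathrm{P}=\mathrm{NP}$~\cite{Bab}.

For ordinary rules, the positive answer is the theorem of Angluin, Frazier, and
Pitt~\cite{AFP}. If the expert classifies examples and supplies a counterexample to
each wrong conjecture, then a theory can be identified in time polynomial in its
size. Their algorithm in fact finds the Guigues--Duquenne base~\cite{AB}. It has been
adapted to closure queries~\cite{ABT}, first-order rules~\cite{Kha}, some description
logics~\cite{KLOW}, and possibilistic theories~\cite{PO}. It compares counterexamples
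by intersecting them, and this is what fails under a parameterization. Two
counterexamples may break different images of one rule, so that their intersection
says nothing about the rule. Learning all images separately can take exponentially
many queries.

In this paper we determine which operators can be combined freely without losing
learnability. We fix a finite monoid $T$ of operators on one block of attributes,
with finitely many degrees, and consider all parameterizations whose generators act
by members of $T$ on each of $n$ blocks. A \emph{round trip} consists of operators
$p,q\in T$ and fuzzy sets $u,v$ with $p(u)=v$ and $q(v)=u$. We call $T$
\emph{dominated} if a single word in two letters, evaluated at $p,q$ and applied to
$u$, gives a superset of $u\cup v$ in every round trip. Our main result,
Theorem~\ref{th:main}, shows that this condition is the exact boundary.

If $T$ is dominated, a theory of $m$ rules under $k$ generators is learnable with a
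number of queries, and with conjectures of a size, polynomial in $m$, $n$, and $k$.
If $T$ is not dominated, there are parameterizations for which theories of $O(n)$
rules require $2^{\Omega(n)}$ queries or conjectures of that size. This bound is
unconditional, holds for randomized learners, and is optimal up to the constant in the
exponent. In the PAC model with membership queries and arbitrary hypotheses, the
problem is then at least as hard as learning DNF formulas. The same condition decides
a question which does not mention learning, namely whether the absence of a small
base always has a short certificate.

The general upper bound concerns queries only. We obtain polynomial \emph{time} if
no change of a block can be undone and the learner may also ask whether a rule holds.
This covers every dominated $T$ which is commutative or acts on a chain. It also
covers all intensive parameterizations, for which a deduction theorem was proved
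in~\cite{Vy14}, with the finite lattice of degrees as a part of the input.
Dichotomies for learning are known for formulas built from a fixed set of Boolean
relations~\cite{Dal}. We know of no earlier one for rules closed under a monoid.

Section~\ref{sec:prel} fixes the notions we use, and Section~\ref{sec:trips}
introduces dominated monoids. The learner is constructed in Section~\ref{sec:up}.
Section~\ref{sec:low} proves the lower bounds and the dichotomy, and
Section~\ref{sec:ex} gives examples on both sides of it.

\section{Preliminaries}\label{sec:prel}

\subsection{Parameterizations and Models}

Throughout, $\mathbf{L}$ is a finite residuated lattice with at least two degrees.
Outside the examples, only its order matters. For a finite set $Y$ of attributes, the
$\mathbf{L}$-sets $Y\to L$ form a lattice $L^Y$ under the pointwise order
$\subseteq$, with greatest element $1_Y$. An \emph{isotone Galois connection} is a
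pair of maps $f,g\colon L^Y\to L^Y$ such that $f(A)\subseteq B$ iff
$A\subseteq g(B)$. The upper adjoint $g$ determines $f$, preserves intersections, and
fixes $1_Y$. We identify a parameterization with the monoid $G$ of its upper
adjoints, which we call \emph{operators}.

A \emph{formula} is an expression $A\I B$ with $A,B\in L^Y$, and a \emph{theory} is a
set of formulas. We say that $M\in L^Y$ \emph{breaks} $A\I B$ if $A\subseteq M$ and
$B\nsubseteq M$. Otherwise, $M$ \emph{respects} it. A theory is respected if all its
formulas are, and broken otherwise. These notions do not involve $G$. If two
$\mathbf{L}$-sets both respect a formula, or both break it, then so does their
intersection. The \emph{models} of a theory $\Sigma$ under $G$ are the members of
\[
  \Mod(\Sigma)=\{M\in L^Y;\ g(M)\text{ respects }\Sigma\text{ for all }g\in G\}.
\]
This is the semantics of~\cite{Vy14}, since $g(M)$ respects $A\I B$ iff $M$ respects
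$f(A)\I f(B)$.

A \emph{$G$-closure system} is a subset of $L^Y$ which contains $1_Y$ and is closed
under intersections and under all operators in $G$. By \cite[Theorems~5--7]{Vy14},
the $G$-closure systems are exactly the sets $\Mod(\Sigma)$, and $\Sigma$ entails
$A\I B$ iff $B\subseteq[A]_\Sigma$, where $[A]_\Sigma$ is the least model containing
$A$. A \emph{base} of a $G$-closure system $K$ is an inclusion-minimal theory with
$\Mod(\Sigma)=K$. If $K$ is the system of intents of a table, these are the bases of
the table \cite[Theorem~12]{Vy14}.

\subsection{Learning by Queries}

We use the model of Angluin~\cite{An88}. A learner knows generators of $G$, and a
teacher knows a \emph{target} theory $\Sigma$ with at most $m\geq1$ formulas. There
are three kinds of queries.
\begin{itemize}
\item A \emph{membership query} asks whether $M\in\Mod(\Sigma)$.
\item An \emph{equivalence query} presents a theory $\Gamma$, the \emph{conjecture}.
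If $\Mod(\Gamma)=\Mod(\Sigma)$, the run finishes. Otherwise the teacher returns a
\emph{positive counterexample} in $\Mod(\Sigma)\setminus\Mod(\Gamma)$ or a
\emph{negative} one in $\Mod(\Gamma)\setminus\Mod(\Sigma)$.
\item A \emph{closure query} asks for $[A]_\Sigma$.
\end{itemize}
A closure query answers a membership query. It can in turn be answered by
$|Y|\cdot|L|$ questions of the form ``does $\Sigma$ entail this formula?'', which are
the questions of attribute exploration. The \emph{cost} of a run is the number of
queries plus the total number of formulas in its conjectures.

\subsection{Learning Without a Parameterization}

The next lemma is the algorithm of~\cite{AFP}, stated for lattices. We include the
proof because we need to know which queries the algorithm asks.

\begin{lemma}\label{le:afp}
Let $\Delta$ be an unknown theory, and let chains in $L^Y$ have at most $h$ elements.
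There is a procedure which keeps a list of formulas and accepts two kinds of inputs:
positive ones, which respect $\Delta$ and break the list, and negative ones, which
break $\Delta$ and respect the list. The list never has more than $|\Delta|$
formulas, and at most $2h|\Delta|$ inputs can be supplied. For each input the
procedure asks at most $|\Delta|$ questions, each of which is whether an intersection
of negative inputs respects $\Delta$.
\end{lemma}

\begin{proof}
The list $N_1\I U_1,N_2\I U_2,\dots$ is initially empty. For a positive input $P$,
choose a formula broken by $P$ and replace its $U_i$ by $U_i\cap P$. For a negative
input $M$, find the first $j$ such that $N_j\nsubseteq M$ and $N_j\cap M$ breaks
$\Delta$, and replace $N_j$ by $N_j\cap M$. If there is no such $j$, append
$M\I 1_Y$. At all times $N_i\subseteq U_i$, $N_i$ breaks $\Delta$, and $U_i$ respects
$\Delta$.

Let $\Delta_i$ consist of the formulas of $\Delta$ whose antecedents are contained in
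$N_i$. If the search passes over $i$, then either $N_i\cap M$ respects $\Delta$, or
$N_i\subseteq M$ and hence $U_i\subseteq M$. In both cases $M$ respects $\Delta_i$.
The sets $\Delta_i$ only shrink, so by induction $N_j$ respects $\Delta_i$ whenever
$i<j$. Thus no formula of $\Delta$ is broken by two of the $N_i$, and the list has at
most $|\Delta|$ members. Each input extends the list or strictly decreases some $N_i$
or $U_i$.
\end{proof}

\section{Round Trips and Dominated Monoids}\label{sec:trips}

Let $Z$ be a finite non-empty set of attributes, and put $D=L^Z$ and $d=|D|$. For
$Y=\{1,\dots,n\}\times Z$ we have $L^Y=D^n$. We write $M_b\in D$ for the $b$th
\emph{block} of $M\in L^Y$. A tuple $g=(g_1,\dots,g_n)$ of operators on $D$ defines
an operator on $D^n$ by $g(M)_b=g_b(M_b)$. We say that it acts \emph{blockwise}.

\begin{definition}
Let $T$ be a parameterization on $D$. A \emph{$T$-parameterization} is a submonoid
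$G$ of $T^n$, for some $n$, given by a list of $k\geq1$ generators.
\end{definition}

A generator may act on many blocks at once, and differently on each of them.

\begin{definition}
A \emph{round trip} in $T$ is a tuple $(p,q,u,v)$ with $p,q\in T$, $u,v\in D$,
$p(u)=v$, and $q(v)=u$. It is \emph{proper} if $u\neq v$. The monoid $T$ is
\emph{acyclic} if it has no proper round trip. It is \emph{dominated} if there is a
word $w$ in two letters such that
\begin{equation}\label{eq:dom}
  w(p,q)(u)\supseteq u\cup v\quad\text{for every round trip }(p,q,u,v).
\end{equation}
Here $w(p,q)$ is the operator obtained by substituting $p$ and $q$ for the letters
and applying them from left to right.
\end{definition}

\begin{remark}
An acyclic monoid is dominated, by the empty word. Whether $T$ is dominated is
decidable: if $T$ has $t$ round trips, then \eqref{eq:dom} is a reachability question
in the finite set $D^t$.
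\end{remark}

Two obstructions will be used below. A \emph{flip-flop} consists of distinct
$x,x'\in D$ and operators $h,h'\in T$ such that $h$ maps both $x$ and $x'$ to $x$,
and $h'$ maps both to $x'$.

\begin{lemma}\label{le:flip}
A dominated monoid has no flip-flop. Moreover, if $p$ is one of its operators and
$p^j(u)=u$ for some $j\geq1$, then $p(u)=u$.
\end{lemma}

\begin{proof}
A flip-flop gives the round trips $(h',h,x,x')$ and $(h,h',x',x)$. Every word has the
value $x$ on one of them and $x'$ on the other. These values cannot both contain
$x\cup x'$.

If $p^j(u)=u$, then the elements $p^i(u)$ form an antichain. Indeed, if $x$ is one of
them and $x\subseteq p^i(x)$, then
$x\subseteq p^i(x)\subseteq\dots\subseteq p^{ij}(x)=x$. By \eqref{eq:dom} for
$(p,p^{j-1},u,p(u))$, a member of this antichain contains both $u$ and $p(u)$. Hence
$p(u)=u$.
\end{proof}

The condition becomes simpler in two important cases. The second is that of
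operators which modify single attributes over a linear scale.

\begin{theorem}\label{th:chain}
If $T$ is commutative or $D$ is a chain, then $T$ is dominated iff it is acyclic.
\end{theorem}

\begin{proof}
Let $T$ be dominated. Suppose first that it is commutative, and take a round trip
$(p,q,u,v)$. By Lemma~\ref{le:flip}, $p^{j+1}=p^j$ for large $j$. Therefore
$v=p(qp)^j(u)=q^jp^{j+1}(u)=q^jp^j(u)=u$.

Now let $D$ be a chain and suppose that there is a proper round trip. Choose one,
$(p,q,u,v)$, with $u$ as small as possible. Since $(q,p,v,u)$ is also a round trip,
$u<v$, and so $q(u)\leq u$. If $q(u)=u$, then $q$ and $pq$ form a flip-flop on $u,v$.
Hence $q(u)<u$.

We claim that no product of $p$ and $q$ takes $q(u)$ to a value at least $u$. Assume
that one does, and let $X$ be the set of $x$ with $q(u)\leq x<u$ which are reachable
from $q(u)$. By isotony, the same product takes each $x\in X$ to a value at least
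$u$. The first such value on the way is an image of an element below $u$, so it is at
most $v$. Its image under $q$ lies between $q(u)$ and $u$. This image is not $u$,
since $q(u)$ lies on no proper round trip, so it belongs to $X$. As $X$ is finite and
non-empty, some $x\in X$ returns to itself through a value at least $u$. This
contradicts the choice of $u$ and proves the claim.

Evaluate a word, letter by letter, on $(p,q,u,v)$ and $(q,p,v,u)$ at the same time.
The pair of values alternates between $(u,v)$ and $(v,u)$ until one coordinate
becomes $q(u)$. From then on that coordinate stays below $u$. So the two values are
never both at least $v$, contrary to~\eqref{eq:dom}.
\end{proof}

\section{Learning with Polynomially Many Queries}\label{sec:up}

In this section, $G$ is generated by $k$ blockwise operators on $D^n$, $\Sigma$ is
the target, and $K=\Mod(\Sigma)$. We treat two cases together, and define a number
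$\rho$ in each.
\begin{itemize}
\item[(D)] $G$ is a $T$-parameterization and $T$ is dominated. We put $\rho=d$.
\item[(A)] For each block $b$, the monoid $\{g_b;\,g\in G\}$ is acyclic. We put
$\rho=1$.
\end{itemize}
The learner transforms the negative counterexamples and sorts them into $nd$ classes.
On the intersections within one class, $K$ will coincide with a small unparameterized
theory, so that Lemma~\ref{le:afp} applies. Running several copies of a classical
learner is a device also used in~\cite{PO}. Here the work lies in forming the classes.

\subsection{Terminal Counterexamples}

For $M\notin K$, put
\[
  \Omega(M)=\{g(M);\,g\in G\}\setminus K.
\]
Since $K$ is closed under $G$, every sequence of generators which leads from $M$ to a
member of $\Omega(M)$ passes only through members of $\Omega(M)$.

\begin{definition}
An $\mathbf{L}$-set $M\notin K$ is \emph{terminal} if $M\in\Omega(N)$ for all
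$N\in\Omega(M)$. A block $b$ is a \emph{head} of $M$ if there are $g\in G$ and
$A\I B\in\Sigma$ with $A\subseteq g(M)$ and $B_b\nsubseteq g(M)_b$.
\end{definition}

Every $\Omega(M)$ has a terminal member, namely any $N$ with $|\Omega(N)|$ minimal.
An $\mathbf{L}$-set has a head iff it is not a model, and a head of $g(M)$ is a head
of $M$. Because the operators act blockwise,
\begin{equation}\label{eq:head}
  \text{if $b$ is a head of $M$, $M\subseteq M'$, and $M_b=M'_b$, then $M'\notin K$.}
\end{equation}
The following lemma is the only place where the learner needs
condition~\eqref{eq:dom}.

\begin{lemma}\label{le:term}
If $M$ is terminal and $b$ is a head of $M$, then distinct members of $\Omega(M)$
differ in block $b$. Moreover, $|\Omega(M)|\leq\rho$.
\end{lemma}

\begin{proof}
The members of $\Omega(M)$ are mutually reachable. In case (A) this gives
$\Omega(M)=\{M\}$. In case (D) it shows that $b$ is a head of each of them. Suppose
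that $X=\{N\in\Omega(M);\,N_b=s\}$ has at least two members for some $s\in D$. Take a
maximal $N\in X$, another $N'\in X$, and $p,q\in G$ with $p(N)=N'$ and $q(N')=N$.

Both $p_b$ and $q_b$ fix $s$. Applying \eqref{eq:dom} in every block, we see that
$w(p,q)(N)$ contains $N\cup N'$, and its block $b$ is $s$. By \eqref{eq:head} it
belongs to $X$, so it equals $N$. Hence $N'\subseteq N$, and
$q(N)\supseteq q(N')=N$. By \eqref{eq:head} again, $q(N)\in X$, and so $q(N)=N$. Thus
$q$ maps both $N$ and $N'$ to $N$, and $pq$ maps both to $N'$. In a block where $N$
and $N'$ differ this is a flip-flop, contrary to Lemma~\ref{le:flip}. The bound
$|\Omega(M)|\leq d$ follows.
\end{proof}

In case (D), we have no bound on the length of a path to a terminal element. We avoid
following the path by the majority-vote technique of~\cite{HPRW}.

\begin{lemma}\label{le:desc}
Given $M\notin K$, one can find $g\in G$ such that $g(M)$ is terminal, together with
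$\Omega(g(M))$, using $O(mnkd\log d)$ membership queries. In case {\rm(A)} this takes
polynomial time.
\end{lemma}

\begin{proof}
In case (A), apply generators for as long as one of them changes the current
$\mathbf{L}$-set into another non-model. Each block changes fewer than $d$ times. The
final $\mathbf{L}$-set $N$ has $\Omega(N)=\{N\}$.

In case (D), start with $\mu=1$. A \emph{candidate} is a list of $\mu$ formulas which
is consistent with $M\notin K$ and with all answers received so far. There are at
most $d^{2n\mu}$ candidates. Whenever none is left, double $\mu$. Since the target
gives a candidate once $\mu\geq m$, we always have $\mu\leq2m$. Proceed in rounds.

If some $\mathbf{L}$-set is a model of at least one quarter and at most three
quarters of the candidates, query it. Otherwise let $K'$ consist of the
$\mathbf{L}$-sets which are models of more than three quarters of the candidates. It
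contains $1_Y$ and is closed under $G$. The intersection of two of its members is a
model of more than half of the candidates, so it also lies in $K'$. Hence $K'$ is the
set of models of some theory, and $M\notin K'$. By Lemma~\ref{le:term} for that
theory, there is $g$ such that $g(M)$ is terminal with respect to $K'$ and has at
most $d$ images outside $K'$. Query these images and their images under the
generators. If all answers agree with $K'$, then these images form $\Omega(g(M))$,
they are mutually reachable, and we are done.

A round asks at most $d(k+1)$ queries. Unless it is the last one, it removes at least
a quarter of the candidates. So there are $O(mn\log d)$ rounds.
\end{proof}

Let $\Delta$ consist of all formulas $f(A)\I f(B)$, where $A\I B\in\Sigma$ and $f$ is
the lower adjoint of a product of fewer than $\rho$ generators. Then
$|\Delta|\leq m'$, where $m'=m(k+1)^{\rho-1}$. Every model respects $\Delta$. In the
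other direction,
\begin{equation}\label{eq:small}
  \text{if $Q\notin K$ and $|\Omega(Q)|\leq\rho$, then $Q$ breaks $\Delta$.}
\end{equation}
Indeed, some member of $\Omega(Q)$ breaks $\Sigma$, and a shortest sequence of
generators leading to it has length less than $\rho$.

\subsection{Classes and Conflicts}

An intersection of terminal $\mathbf{L}$-sets need not be terminal. To control
intersections, the learner keeps a \emph{pool} $\mathcal{P}\subseteq K$ of known
models.

\begin{definition}
A pair $(M,b)$, where $M$ is terminal and $b$ is a block, is \emph{prepared} if
\begin{itemize}
\item[(P1)] distinct members of $\Omega(M)$ differ in block $b$, and
\item[(P2)] $N\cap P\in K$ whenever $N\in\Omega(M)$, $P\in\mathcal{P}$, and
$N_b=P_b$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:prep}
Given $M^0\notin K$, one can find a prepared pair $(M,b)$ and a model $C$ such that
$M=g(M^0)\cap C$ for some $g\in G$. This needs at most $n+1$ applications of
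Lemma~\ref{le:desc} and at most $(n+1)\rho|\mathcal{P}|$ further membership queries.
\end{lemma}

\begin{proof}
Start with $(M,C)=(M^0,1_Y)$ and perform the following steps.
\begin{enumerate}
\item Find $g$ such that $g(M)$ is terminal, and replace $(M,C)$ by $(g(M),g(C))$.
\item Look for a block $b$ with $M_b\neq C_b$, a member $N=g(M)$ of $\Omega(M)$, and
$P\in\mathcal{P}$ such that $N_b=P_b$ and $N\cap P\notin K$. If they exist, replace
$(M,C)$ by $(N\cap P,\,g(C)\cap P)$ and return to step~1.
\end{enumerate}
Both steps preserve the facts that $M\notin K$, $C\in K$, and $M$ is the intersection
of $C$ with an image of $M^0$. If $M$ and $C$ agree in a block, they continue to do
so. A replacement in step~2 makes them agree in the block $b$, where both become
$P_b$. So there are at most $n$ such replacements.

At the end, (P2) holds for every $b$ with $M_b\neq C_b$. Choose such a block which
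also satisfies (P1). One exists, since any head of $M$ qualifies by \eqref{eq:head}
and Lemma~\ref{le:term}.
\end{proof}

\begin{definition}
A \emph{class} with label $(b,s)$, where $s\in D$, is a collection of
$\mathbf{L}$-sets $M$ such that $(M,b)$ is prepared and $M_b=s$. An \emph{exit} of
$M$ is a model obtained by applying one generator to a member of $\Omega(M)$. A
\emph{conflict} in the class is a pair $(N,E)$ such that $N\in\Omega(M)$ for some
member $M$ of the class, $E$ is an exit of some member, $N_b=E_b$, and
$N\cap E\notin K$.
\end{definition}

The next two lemmas show that a class either behaves as if there were no
parameterization, or yields a model which measurably improves the pool.

\begin{lemma}\label{le:free}
Let $Q$ be an intersection of members of a class without conflicts. Then $Q\in K$ iff
$Q$ respects $\Delta$.
\end{lemma}

\begin{proof}
Let $(b,s)$ be the label and let $Q=M^1\cap\dots\cap M^j\notin K$. By
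\eqref{eq:small}, it is enough to show that $|\Omega(Q)|\leq\rho$.

Take $g\in G$ with $g(Q)\notin K$. We claim that no $g(M^i)$ is a model. Otherwise,
write $g$ as a sequence of generators, and let $g'$ be its shortest initial part
which sends some $M^l$ into $K$. Then $E=g'(M^l)$ is an exit of $M^l$. Each $g'(M^i)$
has the same block $b$ as $E$, and is either a model or a member of $\Omega(M^i)$. In
both cases $g'(M^i)\cap E\in K$, in the second because there is no conflict. The
intersection of these models is $g'(Q)$. So $g'(Q)\in K$, and therefore $g(Q)\in K$,
a contradiction.

Thus $g(M^i)\in\Omega(M^i)$ for all $i$. By (P1), each $g(M^i)$ is determined by
$g_b(s)$, and hence so is $g(Q)$. The value $g_b(s)$ is block $b$ of a member of
$\Omega(M^1)$, which leaves at most $\rho$ possibilities.
\end{proof}

Say that the pool \emph{covers} a triple $(A\I B,\,b,\,x)$, where $A\I B\in\Delta$,
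$b$ is a block, and $x\in D$, if some $P\in\mathcal{P}$ satisfies $A\subseteq P$ and
$P_b=x$. There are at most $m'nd$ triples.

\begin{lemma}\label{le:conf}
Let $(N,E)$ be a conflict and let $g(N\cap E)$ be terminal. After the model $g(E)$ is
added to the pool, the pool covers a triple which it did not cover before.
\end{lemma}

\begin{proof}
Let $N\in\Omega(M)$, where $M$ is a member of the class, and let $b$ be the block in
its label. By Lemma~\ref{le:term} and \eqref{eq:small}, $g(N)\cap g(E)$ breaks some
$A\I B\in\Delta$. The model $g(E)$ contains $A$, and hence $B$. So $g(N)$ breaks
$A\I B$, and in particular $g(N)\in\Omega(M)$.

Put $x=g(E)_b=g(N)_b$. The new pool covers $(A\I B,b,x)$. If a model $P$ in the old
pool covered this triple, then $g(N)\cap P$ would break $A\I B$, contrary to (P2).
\end{proof}

\subsection{The Learner}

\begin{theorem}\label{th:up}
In cases {\rm(D)} and {\rm(A)}, a deterministic learner which does not know $m$
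identifies every target with $O(m'^2n^3d^3)$ equivalence queries, with conjectures of
at most $m'nd$ formulas, and with a number of membership queries polynomial in
$m',n,k,d$. Here $m'=m(k+1)^{d-1}$ in case {\rm(D)}, and $m'=m$ in case {\rm(A)}.

In case {\rm(A)}, with $D$ and the generators given by tables, the running time is
polynomial in $m,n,k,d$ under either of the following assumptions:
\begin{itemize}
\item[\rm(i)] each positive counterexample $P$ comes with $g\in G$ such that $g(P)$
breaks the conjecture;
\item[\rm(ii)] closure queries are allowed.
\end{itemize}
\end{theorem}

\begin{proof}
The pool is initially empty. The run is divided into phases, and the pool is constant
within a phase. A phase starts with an empty class for each of the $nd$ labels. Each
class has its own fresh copy of the procedure from Lemma~\ref{le:afp}, for the theory
$\Delta$. The conjecture $\Gamma$ is the union of the lists of all copies.

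For a positive counterexample $P$, find $g\in G$ such that $g(P)$ breaks $\Gamma$.
This needs no queries. Since $g(P)\in K$, it is a positive input for a copy whose
list it breaks. Give it to that copy.

For a negative counterexample $M^0$, compute $M$, $b$, and $C$ by
Lemma~\ref{le:prep}. If $C$ breaks $\Gamma$, use it as a positive input in the same
way. Otherwise $M$ respects $\Gamma$, because $C$ and all images of
$M^0\in\Mod(\Gamma)$ do. Also, $M$ breaks $\Delta$ by Lemma~\ref{le:term}
and~\eqref{eq:small}. Add $M$ to the class with label $(b,M_b)$ and test this class
for conflicts by membership queries. If there is none, give $M$ to the copy of the
class as a negative input. By Lemma~\ref{le:free}, membership queries answer the
questions of the copy correctly. If there is a conflict, enlarge the pool using
Lemmas~\ref{le:desc} and~\ref{le:conf}, and start a new phase.

By Lemma~\ref{le:conf} there are at most $m'nd+1$ phases. Each equivalence query
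which does not end a phase supplies an input to one of the $nd$ copies. Chains in
$D^n$ have at most $nd$ elements, so a copy receives at most $2m'nd$ inputs. Hence
the run finishes within the stated number of equivalence queries. The bound on
$|\Gamma|$ follows from Lemma~\ref{le:afp}. The pool has at most $m'nd$ members, a
class has at most $2m'nd+1$, and each member of a class has at most $k\rho$ exits. So
every counterexample causes polynomially many membership queries.

In case (A), all steps take polynomial time, except possibly the search for $g$ after
a positive counterexample. Under (i), $g$ is supplied. Under (ii), we do the
following before each equivalence query. As long as some list has a formula $N\I U$
with $U\nsubseteq[N]_\Sigma$, give $[N]_\Sigma$ to its copy as a positive input. The
bound on the number of inputs still applies. Afterwards $\Sigma$ entails $\Gamma$, so
there is no positive counterexample.
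\end{proof}

A parameterization is \emph{intensive} if $f(A)\subseteq A$ for all its lower
adjoints $f$ and all $A$. This is the hypothesis of the deduction theorem
\cite[Theorem~8]{Vy14}. It holds for hedges and for all parameterizations generated
by multiples $C\otimes A$ and differences $A\ominus C$.

\begin{corollary}\label{co:int}
Under any intensive parameterization on $L^Y$ with $k$ generators, a theory of $m$
formulas can be learned with closure and equivalence queries in time polynomial in
$m$, $k$, $|Y|$, and $|L|$. The result has at most $m|Y||L|$ formulas.
\end{corollary}

\begin{proof}
An intensive $f$ preserves unions and maps an $\mathbf{L}$-set supported on one
attribute to an $\mathbf{L}$-set supported on the same attribute. So $f$ and its
upper adjoint $g$ act blockwise, with $D=L$. Since $M\subseteq g(M)$ for all $M$, we
are in case (A).
\end{proof}

\section{Lower Bounds and the Dichotomy}\label{sec:low}

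We now show that every monoid which is not dominated can hide information from the
learner. The first step extracts two patterns which cannot both be reached from one
pair of elements of an orbit. We write $\top$ for the greatest element of $D^t$ and
$H(x)$ for $\{h(x);\,h\in H\}$.

\begin{lemma}\label{le:switch}
If $T$ is not dominated, then there are $t\geq1$, a submonoid $H$ of $T^t$ with two
generators, a set $O\subseteq D^t\setminus\{\top\}$, and $u_0,v_0,u_1,v_1\in O$ such
that
\begin{itemize}
\item[\rm(i)] each $x\in\{u_0,v_0,u_1,v_1\}$ is maximal in $O$ and satisfies
$H(x)=O$;
\item[\rm(ii)] there are no $x,y\in O$ and $h_0,h_1\in H$ with
$(h_i(x),h_i(y))=(u_i,v_i)$ for both $i=0$ and $i=1$.
\end{itemize}
\end{lemma}

\begin{proof}
List all round trips of $T$, say $t$ of them, and combine them coordinatewise into
$p,q\in T^t$ and $u,v\in D^t$. Let $H$ be generated by $p$ and $q$. As $T$ is not
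dominated, no member of $H(u)$ contains $u\cup v$.

Among the members of $H(u)$ which contain $u$, choose $z$ with $|H(z)|$ minimal, and
put $O=H(z)$. By minimality, $H(x)=O$ for each $x\in O$ containing $u$. The same
holds for each $x\in O$ containing $v$, because then $q(x)\supseteq u$. Choose
maximal members $s\supseteq z$ and $s'\supseteq p(z)$ of $O$. They contain $u$ and
$v$, respectively. Hence $s\neq s'$ and $H(s)=H(s')=O$.

Suppose that no member of $H$ maps two distinct members of $O$ to $s$. Then we take
$(u_0,v_0)=(s,s)$ and $(u_1,v_1)=(s,s')$. In (ii), the first equation forces $x=y$
and the second forces $x\neq y$.

Otherwise, some operator maps distinct $x,x'\in O$ to $s$. Since $H(s)=O$, there are
$h,h'\in H$ such that $h$ maps both to $x$ and $h'$ maps both to $x'$. We now replace
$t$ by $2t$, $H$ by the monoid generated by $(h,h')$ and $(h',h)$, and $O$ by
$\{s,s'\}$, where now $s=(x,x')$ and $s'=(x',x)$. These two elements are incomparable
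and mutually reachable. Every member of $H$ acts on $O$ as the identity or as a
constant. So $(u_0,v_0)=(s,s')$ and $(u_1,v_1)=(s',s)$ satisfy (i) and (ii).

In both cases $O$ has two distinct maximal members, so $\top\notin O$.
\end{proof}

Fix these data, which depend only on $T$. Let $R$ consist of $\top$ and all
intersections of members of $O$. Then $H$ fixes $\top$ and maps
$R\setminus\{\top\}$ into itself.

For $n>2t\ell$, divide the $n$ blocks into $\ell$ \emph{cells} and a non-empty
remainder, the \emph{flag}. Each cell has two \emph{halves}, numbered $0$ and $1$,
and each half is a copy of $D^t$. A half, or the flag, is \emph{full} if it has its
greatest possible value. A cell is \emph{blank} if neither of its halves is full. Let
$G=H^\ell$, where the $i$th factor acts by the same operator on both halves of cell
$i$ and fixes everything else. This is a $T$-parameterization with $2\ell$
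generators.

For $a\in\{0,1\}$, a cell with value $(x,y)\in R^2$ \emph{admits} $a$ if
$h(x)\supseteq u_a$ and $h(y)\supseteq v_a$ for some $h\in H$. We have two basic
facts.
\begin{itemize}
\item[(C1)] A cell with a full half admits both values or neither.
\item[(C2)] A blank cell admits at most one value.
\end{itemize}
Fact (C1) holds because $u_0,v_0,u_1,v_1$ are mutually reachable. For (C2), enlarge
$x$ and $y$ to members of $O$. By maximality the inclusions become equalities, and
Lemma~\ref{le:switch}\,(ii) applies.

Next we ensure that blank cells occur only in large numbers. Let $\mathcal{J}$ be a
family of sets of at most eight cells, called \emph{checks}. We call $\mathcal{J}$
\emph{$\lambda$-separating} if every non-empty set of fewer than $\lambda$ cells
meets some check in exactly one cell. A \emph{codeword} is a vector
$\tau\in\{0,1\}^\ell$ with an even sum over every check. Let $K_0$ consist of the
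$\mathbf{L}$-sets which satisfy the following conditions.
\begin{itemize}
\item[(K1)] Every half belongs to $R$.
\item[(K2)] Let $J\in\mathcal{J}$, $i\in J$, and let $\sigma\in\{0,1\}^J$ have an
even sum. If half $\sigma_j$ of cell $j$ is full for all $j\in J\setminus\{i\}$, then
half $\sigma_i$ of cell $i$ is full.
\end{itemize}
These conditions say that a theory $\Sigma_0$ with $O(\ell+|\mathcal{J}|)$ formulas
is respected. For (K1), take in each half the formulas $x\I x'$, where $x\in D^t$ and
$x'$ is the least member of $R$ containing $x$. Condition (K2) already has the form of
an implication. The operators preserve (K1) and, on $R$, do not change which halves
are full. Hence $\Mod(\Sigma_0)=K_0$. By (K2), no check contains exactly one blank
cell. Therefore:
\begin{itemize}
\item[(C3)] If $\mathcal{J}$ is $\lambda$-separating, a member of $K_0$ has either no
blank cell or at least $\lambda$ of them.
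\end{itemize}

For a codeword $\tau$, let $M^\tau$ have an empty flag, and in each cell $i$ the value
$\top$ in half $\tau_i$ and $u_0$ in the other half. Then $M^\tau\in K_0$, and each
of its cells admits both values. For $\alpha\in\{0,1\}^\ell$, let $A_\alpha$ have an
empty flag and the value $(u_{\alpha_i},v_{\alpha_i})$ in cell $i$. Let $F$ have a
full flag and be empty elsewhere. For $M\in K_0$,
\begin{equation}\label{eq:alpha}
  M\notin\Mod(\{A_\alpha\I F\})
  \quad\text{iff}\quad
  F\nsubseteq M\text{ and each cell $i$ of $M$ admits }\alpha_i.
\end{equation}

We obtain the checks by the usual random construction of low-density parity-check
codes~\cite{Gal,SS}.

\begin{lemma}\label{le:code}
For every $r\geq1$ there is an $(r/100)$-separating family of at most $4r$ checks on
$8r$ cells. It has at least $2^{4r}$ codewords.
\end{lemma}

\begin{proof}
Take four independent uniformly random partitions of the cells into $r$ checks of
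size eight. A set of $j<r/100$ cells which meets no check exactly once is covered by
$\lfloor j/2\rfloor$ checks in each partition. For one partition, this has
probability at most
\[
  \binom{r}{\lfloor j/2\rfloor}\Bigl(\frac{j}{2r}\Bigr)^{j}
  \leq\Bigl(\frac{ej}{2r}\Bigr)^{j/2}.
\]
So the expected number of such sets of size $j$ is at most
$(8er/j)^j(ej/(2r))^{2j}=(2e^3j/r)^j<0.41^j$. The sum over $j\geq1$ is less than
one. The codewords are the solutions of at most $4r$ homogeneous linear equations
modulo two.
\end{proof}

The following argument has the form of Angluin's method of approximate
fingerprints~\cite{An90}. The theory $\Sigma_0$ is what makes it withstand membership
and closure queries.

\begin{theorem}\label{th:low}
Let $T$ not be dominated. There is $\gamma>0$ such that, for all large $n$, some
$T$-parameterization $G$ with $n$ blocks and $O(n)$ generators has the following
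properties.
\begin{itemize}
\item[\rm(i)] There is a $G$-closure system $K^*$ whose bases all have more than
$2^{\gamma n}$ formulas, but which agrees on any collection of at most $2^{\gamma n}$
$\mathbf{L}$-sets with the models of some theory of $O(n)$ formulas.
\item[\rm(ii)] For every randomized learner with membership, closure, and equivalence
queries, there are a target of $O(n)$ formulas and a teacher such that the learner
finishes at cost at most $2^{\gamma n}$ with probability at most $2^{-\gamma n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $r=\lfloor(n-1)/(16t)\rfloor$, $\ell=8r$, and $\lambda=r/100$, and take the
checks from Lemma~\ref{le:code}. Choose $\gamma>0$ so that $\gamma n\leq\lambda/2$
for all large $n$. The targets are $\Sigma_\alpha=\Sigma_0\cup\{A_\alpha\I F\}$. Let
$K^*$ be obtained from $K_0$ by removing every $M$ such that the flag of $M$ is not
full and every cell of $M$ admits both values. By (C2), $K^*$ contains all members of
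$K_0$ which have a blank cell.

For every fixed $M$ and a uniformly random $\alpha$,
\begin{equation}\label{eq:rare}
  \Pr\bigl[\text{$K^*$ and $\Mod(\Sigma_\alpha)$ disagree on $M$}\bigr]
  \leq2^{-\lambda}.
\end{equation}
Indeed, neither set contains any $M\notin K_0$. If $M\in K_0$ has no blank cell, they
agree on $M$ by \eqref{eq:alpha} and (C1). Otherwise $M\in K^*$, and $M$ has at least
$\lambda$ blank cells by (C3). By \eqref{eq:alpha} and (C2), it fails to be a model
with probability at most $2^{-\lambda}$.

By \eqref{eq:rare}, on any collection of fewer than $2^\lambda$ $\mathbf{L}$-sets,
$K^*$ agrees with some $\Mod(\Sigma_\alpha)$. Applied to collections of at most three
$\mathbf{L}$-sets, this shows that $K^*$ is a $G$-closure system. Let
$\Mod(\Gamma)=K^*$. For each codeword $\tau$ we have $M^\tau\notin K^*$, so some
image $g_\tau(M^\tau)$ breaks a formula of $\Gamma$. If $\tau\neq\tau'$, then
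$g_\tau(M^\tau)\cap g_{\tau'}(M^{\tau'})$ belongs to $K_0$ and has a blank cell. It
therefore lies in $K^*$ and respects $\Gamma$. Hence the two images do not break the
same formula, and $|\Gamma|\geq2^{4r}$. This proves~(i).

For (ii), note that $[A]_{\Sigma_\alpha}$ equals $[A]_{\Sigma_0}$ if the latter is a
model of $\Sigma_\alpha$, and equals $[A]_{\Sigma_0}\cup F$ otherwise. So every
closure query can be replaced by one membership query. Consider a reference teacher
who answers according to $K^*$. By (i), for each conjecture of at most $2^{\gamma n}$
formulas this teacher has a counterexample, which we fix in advance. Let the teacher
for $\Sigma_\alpha$ return the same counterexample whenever it is valid.

Fix the random choices of the learner, and run it against the reference teacher for
as long as the cost is at most $2^{\gamma n}$. The run does not finish, and the
answers concern at most $2^{\gamma n}$ $\mathbf{L}$-sets. By \eqref{eq:rare}, the
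fraction of $\alpha$ for which the run against $\Sigma_\alpha$ differs from it is at
most $2^{\gamma n-\lambda}\leq2^{-\gamma n}$. Averaging over the random choices gives
the required $\alpha$.
\end{proof}

The exponent is optimal up to a constant, because querying all $d^n$
$\mathbf{L}$-sets identifies any target at cost $O(d^n)$. The proof uses the fact
that conjectures are theories. The next result shows that another representation of
hypotheses would help only if it also helped for DNF formulas. By PAC learning we
mean distribution-free learning from random labeled examples, with error $\epsilon$
and failure probability $\delta$, and with arbitrary circuits as hypotheses.

\begin{theorem}\label{th:dnf}
Let $T$ not be dominated. If theories under the parameterizations $H^\ell$ are PAC
learnable with membership queries in polynomial time, then so are DNF formulas.
\end{theorem}

\begin{proof}
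Let $\varphi$ be an unknown DNF formula in $x_1,\dots,x_r$ with at most $m$ terms.
Arrange $\ell=r\lambda$ cells into $r$ rows of length $\lambda$, and take as checks
the pairs of neighbors in a row. This family is $\lambda$-separating. Its codewords
are the vectors which are constant on rows, and we identify them with truth
assignments.

The target contains $\Sigma_0$ and, for each cell, the formula saying that the flag is
full if both halves of the cell are. For each term $\theta$ of $\varphi$, it also
contains $A_{\alpha(\theta)}\cup B_\theta\I F$. Here $\alpha(\theta)$ is uniformly
random. The $\mathbf{L}$-set $B_\theta$ has half $a$ full throughout row $i$ for each
literal $x_i=a$ of $\theta$, and is empty elsewhere. Then $M^\tau$ is a model iff
$\varphi(\tau)=0$. So labeled examples for $\varphi$ translate into labeled examples
for the target.

We answer a membership query $M$ by the first applicable rule.
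\begin{enumerate}
\item If $M\notin K_0$, answer no.
\item If the flag is full, answer yes.
\item If some cell has two full halves, answer no.
\item If some cell is blank, answer yes.
\item The full halves now determine an assignment $\tau$. Answer no iff every cell
admits both values and $\varphi(\tau)=1$.
\end{enumerate}
Rules 1--3 are clearly correct. Rule~5 needs one membership query to $\varphi$ and is
correct by (C1). By (C2) and (C3), rule~4 is wrong for a fixed $M$ with probability at
most $m2^{-\lambda}$.

Run the learner on these examples and answers, stopping it at its time bound $c$. The
simulation does not depend on the vectors $\alpha(\theta)$. So all answers are correct
with probability at least $1-cm2^{-\lambda}$. Since $c$ is polynomial in
$r,m,\lambda,1/\epsilon,1/\delta$, a polynomially bounded $\lambda$ makes
$cm2^{-\lambda}\leq\delta$. The negated hypothesis, evaluated at $M^\tau$, then
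approximates $\varphi(\tau)$ with error at most $\epsilon$, with probability at least
$1-2\delta$.
\end{proof}

\begin{remark}
Under cryptographic assumptions, membership queries do not help in learning DNF
formulas~\cite{AK}, and DNF formulas cannot be learned in polynomial time~\cite{DV}.
The hardness in Theorem~\ref{th:dnf} does not come from evaluating formulas, which
under $H^\ell$ can be done cell by cell in polynomial time.
\end{remark}

We can now state the classification. Its last condition says that if all bases are
large, then a few examples already show that no small theory suffices. For ordinary
rules, pseudo-intents and their intersections supply such examples. The general link
between queries and certificates is due to~\cite{HPRW}.

\begin{theorem}\label{th:main}
For every parameterization $T$ on a finite lattice $L^Z$, the following conditions are
equivalent. The polynomials may depend on $T$.
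\begin{itemize}
\item[\rm(i)] $T$ is dominated.
\item[\rm(ii)] A deterministic learner with membership and equivalence queries
identifies every target under every $T$-parameterization at cost polynomial in
$m,n,k$.
\item[\rm(iii)] A randomized learner with closure and equivalence queries does so with
probability at least $1/2$.
\item[\rm(iv)] There is a polynomial $\pi$ such that the following holds for every
$T$-parameterization $G$, every $G$-closure system $K$, and every $m\geq1$. Either $K$
has a base of at most $\pi(m,n,k)$ formulas, or there is a collection of at most
$\pi(m,n,k)$ $\mathbf{L}$-sets on which $K$ agrees with the models of no theory of at
most $m$ formulas.
\end{itemize}
If $T$ is commutative or $L^Z$ is a chain, they are also equivalent to $T$ being
acyclic, and to learnability in polynomial time with closure and equivalence queries.
\end{theorem}

\begin{proof}
Theorem~\ref{th:up} shows that (i) implies (ii), and (ii) clearly implies (iii). By
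Theorem~\ref{th:low}, each of (iii) and (iv) implies (i).

Assume (ii), with cost bound $\pi$. Run the learner against a teacher for $K$ until it
finishes or is about to exceed the cost $\pi(m,n,k)$. If it finishes, its last
conjecture contains a base of $K$. Otherwise, collect the $\mathbf{L}$-sets which were
queried or returned. A target of at most $m$ formulas which agreed with $K$ on all of
them would allow the same run, contrary to the cost bound. This proves (iv).

The last claim follows from Theorems~\ref{th:chain} and~\ref{th:up}, since polynomial
time implies polynomial cost.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}
(a) Let $\mathbf{L}$ be the \L ukasiewicz chain $\{0,1/k,\dots,1\}$ and let
$Y=\{y_1,\dots,y_k,z\}$. Take the generators with lower adjoints
$A\mapsto C_i\otimes A$, where $C_i$ has degree $1-1/k$ at $y_i$ and at $z$, and
degree $1$ elsewhere. The single formula
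\[
  \{{}^{1/k\!}/y_1,\dots,{}^{1/k\!}/y_k\}\I\{z\}
\]
says that $M(z)$ is at least the proportion of indices $i$ with $M(y_i)>0$. Put
$j=\lceil k/2\rceil$ and consider the $\mathbf{L}$-sets which have degree $1/k$ at
exactly $j$ of the $y_i$, degree $0$ at the others, and degree $(j-1)/k$ at $z$. None
of them is a model, but the intersection of any two is. So an equivalent
unparameterized theory needs at least $\binom{k}{j}$ formulas. Corollary~\ref{co:int}
nevertheless gives polynomial time for all theories under this parameterization.

(b) Let $L=\{0,1\}$ and $Z=\{x,y\}$, and write $M\in D$ as $(M(x),M(y))$. The
operator $(a,b)\mapsto(b,b)$ \emph{copies} one attribute to the other and generates an
acyclic monoid. Take $k$ blocks, each with its own copying generator, and one more
block, which is fixed and contains an attribute $z$. The formula
$\{x_1,\dots,x_k\}\I\{z\}$ then means
$(x_1\vee y_1)\wedge\dots\wedge(x_k\vee y_k)\to z$. It has $2^k$ minimal non-models,
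so it replaces at least $2^k$ ordinary rules. Thus the exponential saving occurs for a
fixed acyclic $T$ and crisp attributes.

(c) On the same $D$, let $p(a,b)=(b,1)$ and $q(a,b)=(1,a)$. Their lower adjoints
\emph{move} one attribute to the place of the other. The only proper round trips in
the generated monoid are $(p,q,(1,0),(0,1))$ and its reverse, and both $p^2$ and $q^2$
are constantly $(1,1)$. So the word which repeats the first letter twice satisfies
\eqref{eq:dom}. This monoid is dominated but not acyclic.

(d) The operator $(a,b)\mapsto(b,a)$ \emph{swaps} the attributes. By
Lemma~\ref{le:flip}, no monoid which contains it, or any other non-trivial permutation
of attributes, is dominated. The lower bound concerns the worst $T$-parameterization.
A single rotation of all attributes, as in \cite[Example~1\,(f)]{Vy14}, generates only
$|Y|$ operators and is handled by applying Lemma~\ref{le:afp} to all images of the
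target.

(e) On $D=\{0,\frac12,1\}$, let $p$ map $0,\frac12,1$ to $\frac12,1,1$, and let $q$
map them to $0,0,1$. If each attribute is subject to only one of these two modifiers,
we are in case (A). If both may act on the same attribute, then $(p,q,0,\frac12)$ is a
proper round trip, and Theorems~\ref{th:chain} and~\ref{th:low} give an exponential
lower bound in the worst case.
\end{example}

\section{Conclusion}

For parameterizations assembled blockwise from a fixed finite monoid, the worst-case
cost of learning a theory is either polynomial or exponential in the number of blocks.
A decidable condition on round trips separates the two cases, and it also determines
whether the absence of a small base has a short certificate. For acyclic operators,
learning with closure and equivalence queries takes polynomial time. For monoids which
are dominated but not acyclic, we have bounded only the number and size of the queries.
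Whether polynomial time is possible for all of them remains open. With closure queries,
it would suffice to carry out Lemma~\ref{le:desc} in polynomial time.

\begin{thebibliography}{99}\footnotesize

\bibitem{An88} D.~Angluin, \emph{Queries and concept learning}, Machine Learning
\textbf{2} (1988), 319--342.

\bibitem{An90} D.~Angluin, \emph{Negative results for equivalence queries}, Machine
Learning \textbf{5} (1990), 121--150.

\bibitem{AFP} D.~Angluin, M.~Frazier, and L.~Pitt, \emph{Learning conjunctions of Horn
clauses}, Machine Learning \textbf{9} (1992), 147--164.

\bibitem{AK} D.~Angluin and M.~Kharitonov, \emph{When won't membership queries help?},
J.~Comput. System Sci. \textbf{50} (1995), 336--355.

\bibitem{AB} M.~Arias and J.~L. Balc\'azar, \emph{Construction and learnability of
canonical Horn formulas}, Machine Learning \textbf{85} (2011), 273--297.

\bibitem{ABT} M.~Arias, J.~L. Balc\'azar, and C.~T\^{\i}rn\u{a}uc\u{a}, \emph{Learning
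definite Horn formulas from closure queries}, Theoret. Comput. Sci. \textbf{658}
(2017), 346--356.

\bibitem{Bab} M.~Babin, \emph{Completeness of canonical closure representations is
coNP-complete}, arXiv:2607.18534, 2026.

\bibitem{BV} R.~Belohlavek and V.~Vychodil, \emph{Attribute dependencies for data with
grades}, arXiv:1402.2071, 2014.

\bibitem{BHO} D.~Borchmann, T.~Hanika, and S.~Obiedkov, \emph{Probably approximately
correct learning of Horn envelopes from queries}, arXiv:1807.06149, 2018.

\bibitem{Dal} V.~Dalmau, \emph{A dichotomy theorem for learning quantified Boolean
formulas}, Machine Learning \textbf{35} (1999), 207--224.

\bibitem{DV} A.~Daniely and G.~Vardi, \emph{From local pseudorandom generators to
hardness of learning}, Proc. COLT, 2021.

\bibitem{Gal} R.~G. Gallager, \emph{Low-density parity-check codes}, IRE Trans.
Inform. Theory \textbf{8} (1962), 21--28.

\bibitem{GO} B.~Ganter and S.~Obiedkov, \emph{Conceptual Exploration}, Springer, 2016.

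\bibitem{Glo} C.~V. Glodeanu, \emph{Attribute exploration in a fuzzy setting}, CEUR
Workshop Proceedings \textbf{876}, 2012.

\bibitem{GD} J.-L. Guigues and V.~Duquenne, \emph{Familles minimales d'implications
informatives r\'esultant d'un tableau de donn\'ees binaires}, Math. Sci. Humaines
\textbf{95} (1986), 5--18.

\bibitem{HPRW} L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins,
\emph{How many queries are needed to learn?}, J.~ACM \textbf{43} (1996), 840--862.

\bibitem{Kha} R.~Khardon, \emph{Learning function-free Horn expressions}, Machine
Learning \textbf{37} (1999), 241--275.

\bibitem{Kon} J.~Konecny, \emph{LinCbO for data with grades: computing the
Duquenne--Guigues basis of a fuzzy formal context}, arXiv:2612.00014, 2026.

\bibitem{KLOW} B.~Konev, C.~Lutz, A.~Ozaki, and F.~Wolter, \emph{Exact learning of
lightweight description logic ontologies}, arXiv:1709.07314, 2017.

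\bibitem{PO} C.~Persia and A.~Ozaki, \emph{On the learnability of possibilistic
theories}, Proc. IJCAI, 2020; arXiv:2005.03157.

\bibitem{SS} M.~Sipser and D.~A. Spielman, \emph{Expander codes}, IEEE Trans. Inform.
Theory \textbf{42} (1996), 1710--1722.

\bibitem{Vy14} V.~Vychodil, \emph{Parameterizing the semantics of fuzzy attribute
implications by systems of isotone Galois connections}, arXiv:1410.6960, 2014.

\bibitem{Vy15} V.~Vychodil, \emph{Computing sets of graded attribute implications with
witnessed non-redundancy}, arXiv:1511.01640, 2015.

\end{thebibliography}

\end{document}
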